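# HOW MUCH CAN A VARYING GAIN SPEED UP NOISE-FREE SPSA ON A QUADRATIC?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simultaneous perturbation stochastic approximation (SPSA) applied to exact values of a quadratic cost with Hessian $A>0$. The gain sequence is deterministic but otherwise arbitrary, and it may be tuned to $A$. The best fixed gain halves the expected cost in a number of steps of order $\operatorname{tr}A/\mu$, where $\mu$ is the smallest eigenvalue. We show that the best gain sequence saves a factor whose logarithm is

$$J(A)=\int_{1/\operatorname{tr}A}^{1/\mu}\frac{dt}{t\sqrt{1+t\operatorname{tr}(Ae^{-tA})}},$$

up to multiplicative and additive constants that depend neither on $A$ nor on the dimension. For power-law spectra a fixed gain is therefore optimal up to a factor depending only on the exponent. In a fixed dimension $p$, on the other hand, $O((\log\kappa)^{p-1})$ steps suffice as the condition number $\kappa$ grows, and this order is exact in the worst case. The same results hold for the noise-free LMS algorithm with independent Gaussian regressors.

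## 1 Introduction

Let $A$ be a symmetric positive definite $p\times p$ matrix, let $L(\theta)=\frac12\theta^TA\theta$, and let $\Delta_n$ be independent random vectors with identity covariance. Consider the recursion

$$\theta_n=(I-\lambda_n\Delta_n\Delta_n^TA)\theta_{n-1}. \tag{1}$$

Our problem is to determine, for each given $A$, how fast $\mathrm EL(\theta_n)$ can be made to decrease by the choice of the gains $\lambda_n$.

**Noise-free SPSA:** The method of Spall [14] takes perturbations $\Delta_n$ with independent symmetric $\pm1$ components and sets

$$\theta_n=\theta_{n-1}-\lambda_n\Delta_n\frac{L(\theta_{n-1}+c_n\Delta_n)-L(\theta_{n-1}-c_n\Delta_n)}{2c_n}. \tag{2}$$

For a quadratic cost this is (1). With Gaussian $\Delta_n$, (1) is the random search method studied in [9]. In the variable $A^{1/2}\theta$, it is also the noise-free LMS algorithm with regressors $A^{1/2}\Delta_n$.

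Gerencsér and Vágó [7] observed that the gradient estimator in (1) vanishes identically at the minimum, and asked how much this improves the classical rate $n^{-1/2}$. They replaced the gain $1/n$ by a fixed gain and proved almost sure geometric convergence. They then plotted the top Lyapunov exponent of individual problems against the gain. This leaves open whether a fixed gain is the right choice for a given problem.

**A survey of earlier results:** For a fixed gain, the complexity $O(\operatorname{tr}A/\mu)$ is known, see [16], and so are mean-square stability conditions, see [6, 13]. Faster methods are obtained by adding momentum [9, 16], which changes the recursion.

With exact gradients, the gains alone give acceleration. Chebyshev gains need $O(\sqrt\kappa)$ steps on quadratics [15], and one long step per cycle gives a logarithmic dependence on $\kappa$ for a spectrum with two clusters [10]. Beyond quadratics there are the nested silver schedules [1], whose optimality is treated in [8], and random gains for separable functions [2].

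Long steps have recently been studied for stochastic gradients of bounded variance, in the worst case over a function class [3, 4, 5]. Decreasing gains adapted to the spectrum are used in [11] to control additive noise. The noise in (1) is of a different kind, since it is proportional to the gradient and about $\sqrt p$ times as large.

The *new feature* of the present paper is a two-sided estimate for every individual Hessian. The lower bound applies to all deterministic real gain sequences, even when $A$ is completely known. Together with the upper bound, it gives a necessary and sufficient condition for a fixed gain to be optimal up to a constant factor.

The second moment recursion that we start from is classical [6]. Its reading as a renewal equation is familiar from [12], and the idea of nesting long steps is taken from [1].

## 2 The basic result

Let $a_1\ge\dots\ge a_p=\mu$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i=(v_{ik})$, and let $\kappa=a_1/\mu$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

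**Condition 2.1** *The components $\Delta_{nk}$ are independent and identically distributed, with mean $0$, variance $1$ and fourth moment $k_4\le3$.*

This covers Bernoulli and Gaussian perturbations. The next condition is needed only where it is mentioned.

**Condition 2.2** *We have $(3-k_4)v_{ik}^2\le1$ for all $i,k$.*

It always holds in the Gaussian case. In the Bernoulli case it says that no $|v_{ik}|$ exceeds $1/\sqrt2$.

**Halving time:** A deterministic string of real gains $(\lambda_1,\dots,\lambda_N)$ is called *halving* if (1) gives

$$\mathrm EL(\theta_N)\le\tfrac12L(\theta_0)\qquad\text{for every }\theta_0 .$$

Let $N(A)$ be the least number of gains in a halving string. Let $N_{\rm fix}(A)$ be the least number when all the gains must be equal. Set

$$d(t)=1+t\operatorname{tr}(Ae^{-tA}),\qquad t_*=\frac1{\operatorname{tr}A},\qquad t^*=\frac1\mu,\qquad J(A)=\int_{t_*}^{t^*}\frac{dt}{t\sqrt{d(t)}}. \tag{3}$$

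The number $d(t)$ is an effective dimension of the problem on the time scale $t$.

**Theorem 2.1** *Assume Condition 2.1. Then for every $p$ and every $A>0$,*

$$c\,\frac{\operatorname{tr}A}{\mu}\,e^{-CJ(A)}\le N(A)\le C\,\frac{\operatorname{tr}A}{\mu}\,e^{-cJ(A)}, \tag{4}$$

*while $N_{\rm fix}(A)$ lies between $\operatorname{tr}A/(32\mu)$ and $4\operatorname{tr}A/\mu$. Consequently*

$$cJ(A)-C\le\log\frac{N_{\rm fix}(A)}{N(A)}\le CJ(A)+C .$$

*If Condition 2.2 also holds and $0<\varepsilon\le1/2$, then the number of steps needed for the factor $\varepsilon$ in place of $1/2$ satisfies (4) with both bounds multiplied by $\log(1/\varepsilon)$.*

Thus a fixed gain is optimal up to a constant factor on a family of problems if and only if $J$ is bounded on that family. For a fixed dimension there is a sharper description.

**Theorem 2.2** *Assume Condition 2.1 and let $\Pi(A)=\prod_{i=1}^{p-1}\log(1+a_i/a_{i+1})$. Then $N(A)\le C_p\Pi(A)$, where $C_p$ depends only on $p$. If Condition 2.2 also holds, then $N(A)\ge\frac14\,3^{1-p}\,\Pi(A)$.*

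**Resetting:** The upper bounds give local almost sure rates for non-quadratic costs, using a resetting mechanism of the kind used in [7]. Write $|x|_A^2=x^TAx$.

**Corollary 2.1** *Let $L$ be three times continuously differentiable near a stationary point $\theta^*$ with Hessian $A>0$. Run (2) with Bernoulli perturbations, repeating a halving string of $N$ gains, with $c_n=c_02^{-k}$ in the $k$-th period. At the end of each period, reset the estimate to $\theta_0$ if it lies outside a compact set $D$. Assume that*

$$\{\theta:|\theta-\theta^*|_A\le|\theta_0-\theta^*|_A\}\subset D\subset\{\theta:|\theta-\theta^*|_A\le r\}.$$

*If $r$ and $c_0$ are small enough, depending on $L$ and on the string, then almost surely*

$$\limsup_{n\to\infty}\frac1n\log|\theta_n-\theta^*|\le-\frac1{4N}.$$

**Remark:** Our lower bounds concern the expected cost. They have no general analogue for the almost sure exponent. For example, with Bernoulli perturbations, $p=2$, $A=I$ and gain $1/2$, two consecutive orthogonal perturbations give $\theta_n=0$.

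## 3 Proof of the lower bound

We allow $\theta_0$ to be random and independent of the perturbations. Put $m_i=\mathrm E(v_i^T\theta)^2$ and

$$y=\sum_ia_i^2m_i,\qquad \mathcal E(m)=\sum_ia_im_i=2\mathrm EL(\theta).$$

A prime denotes the value after one step with gain $\lambda$.

**Lemma 3.1** *We have*

$$m_i'=(1-2\lambda a_i+2\lambda^2a_i^2)m_i+\lambda^2(y-\zeta_i), \tag{5}$$

*where $\zeta_i\ge0$ and $\sum_i\zeta_i\le2y$. Under Condition 2.2 we also have $\zeta_i\le y$.*

*Proof.* Let $g=A\theta$. Given $\theta$, the variable $(v_i^T\Delta)(\Delta^Tg)$ has mean $v_i^Tg$ and variance

$$|g|^2+(v_i^Tg)^2-(3-k_4)\sum_kv_{ik}^2g_k^2 .$$

This gives (5) with $\zeta_i=(3-k_4)\sum_kv_{ik}^2\mathrm Eg_k^2$. The bounds follow from $k_4\ge1$, $\sum_iv_{ik}^2=1$ and $\mathrm E|g|^2=y$. ∎

Since $a_i^2m_i\le y$, it follows that

$$m_i'\le(1-2\lambda a_i)m_i+3\lambda^2y\le e^{-2\lambda a_i}m_i+3\lambda^2y. \tag{6}$$

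In the other direction we shall use

$$1-2x+2x^2\ge e^{-2\min(|x|,1)}. \tag{7}$$

This is Taylor's inequality on $[0,1]$, and elsewhere the left side is at least $1$.

Fix a halving string and define, for $x>0$,

$$F(x)=\sum_{n=1}^N\min(|\lambda_n|,x).$$

This function is concave and $F(x)\le Nx$. Its right derivative $F'(x)$ is the number of gains with $|\lambda_n|>x$.

For $\theta_0=v_p$ we have $\mathrm E\theta_N=\prod_n(1-\lambda_n\mu)v_p$, so Jensen's inequality gives $\prod_n(1-\lambda_n\mu)^2\le1/2$. Since $(1-x)^2\ge1-\min(2|x|,1)$, we obtain

$$F(1/\mu)\ge1/(4\mu). \tag{8}$$

We shall show that $F$ grows slowly. The key step is that long steps must be compensated by short ones.

**Lemma 3.2** *For every $b>0$ with $\sum_{a_i\le b}a_i>4b$, there is a $\sigma\ge\sum_{a_i\le b}a_i-4b$ such that*

$$\sum_{n=1}^N\log\Big(1+\frac{\lambda_n^2b\sigma}{12}\Big)\le CbF(1/\sigma). \tag{9}$$

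*Proof.* For $j\ge0$ let $\alpha_j=2^{-j}b$, $I_j=\{i:\alpha_j/2<a_i\le\alpha_j\}$ and $p_j=|I_j|$. Discard the bands with $p_j\le2$. Their eigenvalues add up to at most $4b$. All sums over $j$ below run over the remaining bands. Set

$$\sigma=\sum_jp_j\alpha_j,\qquad B_j=\sum_{i\in I_j}m_i,\qquad \Psi=\sum_jp_j\log\frac{\alpha_jB_j}{p_j}.$$

Start with $m_i=1/a_i$ in these bands and $m_i=0$ elsewhere. Then initially $\Psi\ge0$. After $N$ steps we have $\sum_j\alpha_jB_j\le2\mathcal E(m)\le\sum_jp_j$, so $\Psi\le0$ by Jensen's inequality. The increments of $\Psi$ therefore have a non-positive sum.

Consider one step, and put

$$x_j=|\lambda|\alpha_j,\qquad q_j=\frac{\alpha_j^2B_j}{4y},\qquad r_j=\frac{p_j}{12q_j}.$$

Then $\sum_jq_j\le1$. We have $\sum_{i\in I_j}(y-\zeta_i)\ge(p_j-2)y\ge p_jy/3$, so (5) and (7) give

$$B_j'\ge e^{-2\min(x_j,1)}(1+x_j^2r_j)B_j .$$

In particular, the $B_j$ stay positive.

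For $x\ge0$ and $r>0$,

$$2\min(x,1)\le\tfrac12\log(1+x^2r)+2e^4\min(x,1/r).$$

Indeed, the last term suffices if $xr\le e^4$. Otherwise $\log(1+x^2r)\ge\log(1+e^4x)\ge4\min(x,1)$ by concavity. Since $\sum_jp_jx_j=|\lambda|\sigma$ and $\sum_jp_j/r_j\le12$, we get

$$\Psi'-\Psi\ge\tfrac12\sum_jp_j\log(1+x_j^2r_j)-24e^4\sigma\min(|\lambda|,1/\sigma). \tag{10}$$

Let $\pi_j=p_j\alpha_j/\sigma$ and $s=\lambda^2b\sigma/12$. We apply $\log(1+z)\ge\beta\log(1+z/\beta)$ with $\beta=\alpha_j/b\le1$, and then Jensen's inequality for the convex decreasing function $u\mapsto\log(1+s/u)$. This gives

$$\sum_jp_j\log(1+x_j^2r_j)\ge\frac\sigma b\sum_j\pi_j\log\Big(1+\frac{s\pi_j}{q_j}\Big)\ge\frac\sigma b\log(1+s).$$

Inserting this in (10) and summing over the steps proves (9). ∎

**Lemma 3.3** *Let $\ell(t)=t/\sqrt{d(t)}$. If $t>0$ and $x\ge\ell(t)$, then $F'(x)\le CF(x)/t$.*

*Proof.* Write $d=d(t)$. If $d\le100$, then $F'(x)\le F(x)/x\le10F(x)/t$.

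Suppose that $d>100$, and put $\Sigma(b)=\sum_{a_i\le b}a_i$. Then

$$d-1=\int_0^\infty e^{-u}\,t\,\Sigma(u/t)\,du .$$

There is a $u\ge1$ with $t\Sigma(u/t)\ge\frac14(d-1)e^{u/2}$. Otherwise, as $\Sigma$ is non-decreasing, the integral would be at most $\frac14(d-1)(e^{1/2}+2e^{-1/2})<d-1$.

Apply Lemma 3.2 with $b=u/t$. We have

$$t\sigma\ge\tfrac14(d-1)e^{u/2}-4u\ge\tfrac18de^{u/2}.$$

Hence $x\sigma\ge1$ and $x^2b\sigma\ge ue^{u/2}/8$. Every gain with $|\lambda_n|>x$ therefore contributes at least $\log(1+ue^{u/2}/96)\ge cu$ to the left side of (9). Thus $cuF'(x)\le C(u/t)F(x)$. ∎

**Completion of the lower bound:** Since $d(t)/t$ is decreasing, $\ell$ is increasing. Also $\ell(t)\le t$. Lemma 3.3 and an integration by parts give

$$\log\frac{F(\ell(t^*))}{F(\ell(t_*))}\le C\int_{t_*}^{t^*}\frac{\ell'(t)}t\,dt\le C+C\int_{t_*}^{t^*}\frac{\ell(t)}{t^2}\,dt=C+CJ(A).$$

The same lemma with $t=t^*$ gives $F(t^*)\le CF(\ell(t^*))$. Therefore

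$$\frac N{\operatorname{tr}A}\ge F(\ell(t_*))\ge ce^{-CJ(A)}F(1/\mu). \tag{11}$$

Together with (8), this proves the lower bound in (4).

Suppose that Condition 2.2 holds and that the string achieves the factor $\varepsilon\le1/2$. Starting from $v_p$, (5) and (7) give $2\mu F(1/\mu)\ge\log(1/\varepsilon)$. Using this in (11) proves the lower bound for $\varepsilon$. The upper bound for $\varepsilon$ follows from (4) by repeating a halving string.

**Fixed gain:** For $\lambda=1/(3\operatorname{tr}A)$, (6) gives $\mathcal E'\le\mathcal E-\lambda y\le(1-\lambda\mu)\mathcal E$. Hence $N_{\rm fix}\le4\operatorname{tr}A/\mu$.

No fixed gain with $|\lambda|>8/\operatorname{tr}A$ is halving. Indeed, if $\operatorname{tr}A\ge4a_1$, then (5) gives

$$\mathcal E'-\mathcal E\ge\big(\lambda^2(\operatorname{tr}A-2a_1)-2\lambda\big)y\ge0 .$$

If $\operatorname{tr}A<4a_1$, then $|1-\lambda a_1|\ge1$, so the mean does not contract from $\theta_0=v_1$. Now (8) gives $N_{\rm fix}\ge\operatorname{tr}A/(32\mu)$.

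## 4 Proof of the upper bound

We choose well separated time scales $t_l$. On the scale $t_l$ we insert steps of size proportional to $\ell(t_l)$, which saves a fraction of order $d(t_l)^{-1/2}$ of the work. Near a much longer step these steps are reduced, so that the noise from the different scales does not accumulate.

### Scales

Let $\tau(t)=d(t)/t$, a decreasing function.

**Lemma 4.1** *There are times $t_*=t_1<\dots<t_M\le t^*$ such that, with $\tau_l=\tau(t_l)$ and $1\le l<M$,*

$$t_{l+1}\ge1000\,t_l,\qquad 1000\le\tau_l/\tau_{l+1}\le(t_{l+1}/t_l)^2, \tag{12}$$

*and such that $\sum_{l=1}^Md(t_l)^{-1/2}\ge cJ(A)-C$.*

*Proof.* Let $\varepsilon_j=d(2^jt_*)^{-1/2}$ for those $j\ge0$ with $2^jt_*\le t^*$. We have $d(t)\ge d(2^jt_*)/2$ on $[2^{j-1}t_*,2^jt_*]$, and hence $J(A)\le1+\sum_j\varepsilon_j$.

Call $j$ a *peak* if $\varepsilon_i\le2^{|i-j|/4}\varepsilon_j$ for all $i$. Given $i$, choose $j$ to maximize $2^{-|i-j|/4}\varepsilon_j$. By the triangle inequality $j$ is a peak, and $\varepsilon_i\le2^{-|i-j|/4}\varepsilon_j$. The peaks therefore carry at least $1/12$ of $\sum_i\varepsilon_i$.

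Keep only the peaks in the residue class modulo $20$ with the largest sum. For two of the corresponding times $s<s'$, we have $s'/s\ge2^{20}$ and

$$(s'/s)^{1/2}\le\tau(s)/\tau(s')\le(s'/s)^{3/2}.$$

Finally, replace the first of these times by $t_*$. This lowers the sum by at most $1$. It preserves (12), because $\tau$ is decreasing, $\tau(t_*)\le2/t_*$ and $\tau(t)\ge1/t$. ∎

We complete the sequences by

$$\tau_0=1000\tau_1,\qquad t_{M+1}=1000t^*,\qquad \tau_{M+1}=\tau_M,$$

and put $w_l=\tau_l/t_l$. Then for $1\le l\le M$,

$$\tau_{l-1}\ge1000\tau_l,\qquad w_l\le(t_{l+1}/t_l)^3w_{l+1}. \tag{13}$$

### Operators

Let $a$ denote the vector $(a_i)$. Operations on vectors are componentwise, and a vector also stands for the corresponding diagonal matrix. Inequalities between matrices are entrywise. Define

$$\langle f\rangle=\sum_ia_i^2f_i,\qquad (f\otimes g)h=f\langle gh\rangle .$$

By (6), one step satisfies $m'\le P_\lambda m$, where

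$$P_\lambda=e^{-2\lambda a}+3\lambda^2\,1\otimes1 .$$

For a string $S$ of positive gains, let $P_S$ be the product of these matrices. The *duration* $|S|$ is the sum of the gains. Write

$$P_S=e^{-2|S|a}+\rho_S .$$

Suppose that $S$ consists of consecutive pieces, and that the $i$-th piece satisfies $\rho\le\phi_i\otimes\phi_i$. Let $s_i$ and $s_i'$ be the durations before and after piece $i$. Let $g_{ij}$ be the duration strictly between pieces $i<j$. Give the *link* $(i,j)$ the weight $\langle\phi_i\phi_je^{-2g_{ij}a}\rangle$.

Let $G_{ij}$ be the sum, over all chains $i=i_0<\dots<i_r=j$, of the product of the link weights, with $G_{ii}=1$. Expanding the matrix product gives

$$\rho_S\le\sum_{i\le j}G_{ij}\,(\phi_je^{-2s_j'a})\otimes(\phi_ie^{-2s_ia}). \tag{14}$$

The function $K(t)=\langle e^{-2ta}\rangle$ is decreasing and log-convex. Since $a_ie^{-ta_i}\le1/(et)$, we have $K(t_l)\le w_l/e$. Also $\int_{t_l}^\infty K\le\tau_l/2$. Hence

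$$\sum_{k\ge1}K(kt_l)\le w_l,\qquad1\le l\le M+1. \tag{15}$$

### The gain sequence

A *cell* is a string determined by an order $l\in\{1,\dots,M+1\}$, a duration $T\in[32t_l,64t_l]$ and an integer depth $z\ge0$. We write $\eta=10^{-8-z}$.

A cell of order $1$ consists of $10^9/\eta$ equal gains.

A cell of order $l+1$ consists of $n$ cells of order $l$ and of equal duration, separated by $n-1$ single *long steps* of gain $\lambda$. Here

$$\lambda=\sqrt{\frac\eta{w_l}}=\frac{\sqrt\eta\;t_l}{\sqrt{d(t_l)}},\qquad n=\Big\lfloor\frac{T+\lambda}{32t_l+\lambda}\Big\rfloor .$$

The first and last subcells have depth $z+1$. The others have depth $\max(z-1,0)$.

Since $\lambda\le t_l$, the duration of the subcells lies in $[32t_l,64t_l]$, as required. Moreover

$$500\le\frac{t_{l+1}}{2t_l}\le n-1,\qquad n\le\frac{2t_{l+1}}{t_l}. \tag{16}$$

**Lemma 4.2** *Let $\chi_l=e^{-2t_la}$. For each cell of order $l$ there is a vector $\xi\ge0$ such that*

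$$\rho\le\chi_l\otimes\xi+\xi\otimes\chi_l+w_l\,\xi\otimes\xi, \tag{17}$$

$$\langle\xi\rangle\le50\eta,\qquad \xi\le\frac{50\eta}{\tau_{l-1}}\min(t_l,1/a). \tag{18}$$

*Proof.* We use induction on the order.

For $l=1$ we have $\langle1\rangle\le t_1^{-2}$, $t_1a\le1$ and $\tau_0\le2000/t_1$. Let $V$ be three times the sum of the squared gains, so that $V\le3\cdot64^2\cdot10^{-9}\eta t_1^2$. Bounding all the factors $e^{-2\lambda a}$ by $1$ in the expansion of $\rho$ gives

$$\rho\le Ve^{V\langle1\rangle}\,1\otimes1\le2\cdot10^{-5}\eta t_1^2\;1\otimes1 .$$

As $\chi_1\ge e^{-2}$, the constant vector $\xi=\eta t_1^2/2000$ satisfies (17) and (18).

Now take a cell of order $l+1$. Number its pieces $1,\dots,2n-1$, so that the subcells have odd numbers. By the induction hypothesis and (13), their vectors $\xi^{(i)}$ satisfy

$$\langle\xi^{(i)}\rangle\le500\eta,\qquad \langle\xi^{(1)}\rangle\le5\eta,\qquad \xi^{(i)}\le\lambda^2\min\big(1,1/(t_la)\big). \tag{19}$$

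We use the same vector for identical subcells. Put $\phi_i=\lambda\chi_l+\xi^{(i)}/\lambda$ for a subcell and $\phi_i=2\lambda$ for a long step. Since $\lambda^{-2}\ge w_l$, each piece satisfies $\rho\le\phi_i\otimes\phi_i$. In all cases $\phi_i\le2\lambda$. Note also that $s_i\ge16(i-1)t_l$.

*Link weights.* Call a link $(i,j)$ short if its size $k=j-i$ is at most $2$, and long otherwise.

If one end of a short link is a subcell, its weight is at most $2(\lambda^2w_l+500\eta)=1002\eta$. If both ends are long steps, its weight is at most $4\lambda^2K(t_l)\le4\eta$.

A long link passes over at least $k/4$ subcells. Its weight is therefore at most

$$u(k)=4\lambda^2K(8kt_l),$$

and we use this formula for all real $k>0$. By (15),

$$U:=2\cdot1002\eta+\sum_{k\ge3}u(k/2)\le2008\eta .$$

Thus $U^2\le\eta/4$ and $U\le1/2$. The chains with $r$ links and one given endpoint have total weight at most $U^r$. Hence

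$$\sum_jG_{ij}\le2,\qquad\sum_iG_{ij}\le2. \tag{20}$$

*Chains crossing the cell.* We claim that

$$G_{ij}\le25\lambda^2w_{l+1}\qquad\text{if }s_i<t_{l+1}\text{ and }s_j'<t_{l+1}. \tag{21}$$

By (16), such a pair satisfies $i-1<n/8$ and $2n-1-j<n/8$. In particular $j-i\ge n$.

For $r\ge2$ we have $U^r\le\eta2^{-r}$. Recall that $\eta=\lambda^2w_l$. By (13) and (16), the chains with more than $n/4$ links contribute at most

$$2\eta\,2^{-n/4}\le2(2n)^32^{-n/4}\lambda^2w_{l+1}\le\lambda^2w_{l+1}.$$

In any other chain, the sizes of the long links add up to at least $n/2$. For $k'\le k$, log-convexity gives

$$u(k)u(k')\le u(k+k'/2)\,u(k'/2).$$

We may therefore transfer half the size of every other long link to a largest one, without decreasing the bound on the weight of the chain. The largest link then has size at least $n/4$.

In a chain with $r$ links there are $r$ possible positions for this link. Its original size is determined by the sizes of the others. These chains thus contribute at most

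$$u(n/4)\sum_{r\ge1}rU^{r-1}\le16\lambda^2K(2nt_l)\le16\lambda^2w_{l+1}.$$

This proves (21).

*The new vector.* The cell is symmetric, so we can define

$$\xi=5\lambda\sum_i\phi_ie^{-2s_ia}=5\lambda\sum_j\phi_je^{-2s_j'a}.$$

Consider the terms of (14) with $s_j'\ge t_{l+1}$. They satisfy $\phi_je^{-2s_j'a}\le2\lambda\chi_{l+1}$, so by (20) their sum is at most $\chi_{l+1}\otimes\xi$. Similarly, the terms with $s_i\ge t_{l+1}$ add up to at most $\xi\otimes\chi_{l+1}$. By (21), the remaining terms add up to at most $w_{l+1}\xi\otimes\xi$. This is (17).

Finally,

$$\xi\le5\xi^{(1)}+10\lambda^2\sum_{i=1}^{2n-1}e^{-2it_la}.$$

By (15) and (19), $\langle\xi\rangle\le25\eta+10\eta$. The sum over $i$ is at most $\min(2n,1/(2t_la))$, and $\lambda^2/t_l=\eta/\tau_l$. Hence (16) and (19) give

$$\xi\le\frac{45\eta}{\tau_l}\min(t_{l+1},1/a).$$

This proves (18). ∎

### Completion of the proof

Take the cell $S$ of order $M+1$, depth $0$ and duration $32t$, where $t=t_{M+1}$. We first check that it is halving. For non-negative vectors,

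$$\mathcal E((f\otimes g)m)\le\mathcal E(f)\,\max(ag)\,\mathcal E(m).$$

For $\chi=\chi_{M+1}$ and the vector $\xi$ of Lemma 4.2 we have

$$\mathcal E(\chi)\le\tau_M,\qquad\max(a\chi)\le\frac1t,\qquad\mathcal E(\xi)\le\frac{\langle\xi\rangle}\mu\le50\eta t,\qquad\max(a\xi)\le\frac{50\eta}{\tau_M}.$$

Since $w_{M+1}=\tau_M/t$ and $\eta=10^{-8}$, (17) gives

$$\mathcal E(P_Sm)\le\big(e^{-64t\mu}+100\eta+2500\eta^2\big)\mathcal E(m)\le\tfrac12\mathcal E(m).$$

It remains to count the gains. Call a gain *basic* if it belongs to a cell of order $1$. There are fewer long steps than basic gains.

We show that a cell of order $l$ and depth $z$ contains at most

$$X_l+Y_l(10^z-1)$$

basic gains per unit duration. For $l=1$ this holds with $X_1=Y_1=C\operatorname{tr}A$.

In a cell of order $l+1$, the two end subcells form a fraction at most $1/250$ of the subcells. If $z=0$, then by (16) the long steps occupy a fraction at least

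$$f_l=10^{-7}d(t_l)^{-1/2}$$

of the duration. The density of basic gains is then at most $(1-f_l)X_l+Y_l/20$. If $z\ge1$, the density is at most

$$X_l+Y_l\Big(10^{z-1}-1+\frac{10^{z+1}-1}{250}\Big)\le X_l+\frac{Y_l}5(10^z-1).$$

Both cases are covered by the choice

$$X_{l+1}=(1-f_l)X_l+Y_l/20,\qquad Y_{l+1}=f_lX_l+Y_l/5 .$$

These equations imply

$$X_{l+1}+Y_{l+1}/2\le(1-f_l/2)(X_l+Y_l/2).$$

Therefore, by Lemma 4.1,

$$N(A)\le64t_{M+1}X_{M+1}\le C\frac{\operatorname{tr}A}\mu\exp\Big(-\frac12\sum_lf_l\Big)\le C\frac{\operatorname{tr}A}\mu e^{-cJ(A)}.$$

This completes the proof of Theorem 2.1. ∎

## 5 Examples

For $t\le1/a_1$ we have $d(t)\ge t\operatorname{tr}A/e$, so this range contributes at most $2\sqrt e$ to $J(A)$. Only the range $1/a_1\le t\le1/\mu$ needs to be examined.

**Power laws:** Let $a_i=i^{-s}$ with $s>0$. The indices between $t^{1/s}/2$ and $t^{1/s}$ give $d(t)\ge c_st^{1/s}$. Hence $J(A)$ is bounded uniformly in $p$, although $\kappa=p^s$ is not. No gain sequence improves on the best fixed gain by more than a factor depending on $s$. This contrasts with the Chebyshev acceleration available for exact gradients.

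**The borderline:** Let $a_i=\exp(-i^s)$ with $0<s\le1$. The number of indices with $j\le i^s\le j+1$ is of order $j^{1/s-1}$. Thus $d(t)$ is of order $(\log t)^{1/s-1}$, and $1+J(A)$ is of order

$$1+\int_1^{p^s}u^{-(1/s-1)/2}\,du,$$

with constants depending on $s$. A fixed gain is therefore optimal up to a factor independent of $p$ if and only if $s<1/3$.

**Equal multiplicities:** Let each of $1,1/2,1/4,\dots,1/\kappa$ be an eigenvalue of multiplicity $q$. Then $d(t)$ is of order $q$. Up to absolute factors, the best possible speed-up lies between $\kappa^{c/\sqrt q}$ and $\kappa^{C/\sqrt q}$.

**Fixed dimension:** Let $p\ge2$ and $\kappa\ge2$. Theorem 2.2 gives $N(A)\le C_p(\log\kappa)^{p-1}$, whereas $N_{\rm fix}(A)\ge\kappa/32$. The order $(\log\kappa)^{p-1}$ is attained when the eigenvalues form a geometric progression and Condition 2.2 holds. Suitable eigenvectors exist for every $p\ge2$. One can take a block diagonal matrix whose blocks are plane rotations by $\pi/4$ or the $3\times3$ matrix $I-\frac23\mathbf 1\mathbf 1^T$.

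## 6 Conclusion

For noise-free SPSA on a quadratic, the integral $J(A)$ determines, up to absolute constants, the logarithm of the speed-up in expected cost that a deterministic gain sequence can provide. The fixed gain of [7] is optimal up to a constant factor exactly when $J(A)$ is bounded. In a fixed dimension it can be exponentially slower than the best sequence. The constants in our construction are very large, and we do not propose it as a practical schedule.

Two problems remain open. The first is to find the sharp constant in the exponent of (4) when $d(t)$ is large and slowly varying. The second is to determine what can be achieved when $\lambda_n$ may depend on the earlier perturbations.

## 7 Appendix

### Proof of Theorem 2.2

*Lower bound.* Let $\varphi_i=a_iF(1/a_i)$. Under Condition 2.2, (5) with $\theta_0=v_i$ shows that a halving string satisfies

$$\sum_n\log(1-2\lambda_na_i+2\lambda_n^2a_i^2)\le0 .$$

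We have

$$\log(1-2x+2x^2)\ge\log(1+|x|)-3\min(|x|,1).$$

For $|x|\le1$ this follows from (7), and for $|x|\ge1$ from $1-2x+2x^2\ge x^2$. By concavity of the logarithm, for $i<p$,

$$3\varphi_i\ge\sum_n\log(1+|\lambda_n|a_i)\ge\varphi_{i+1}\log(1+a_i/a_{i+1}).$$

The bound follows, since $\varphi_1\le N$ and $\varphi_p\ge1/4$ by (8).

*Upper bound.* For $\omega>0$ let $\psi_\omega=\min(1,\omega^2/a^2)$. Call a string $S$ *$(\omega,\varepsilon)$-good* if

$$P_S\le\psi_\omega+\varepsilon\omega^{-2}\psi_\omega\otimes\psi_\omega .$$

The empty string is $(a_1,\varepsilon)$-good for every $\varepsilon>0$. Put $a_{p+1}=\mu/2$. Since $a\psi_\omega\le\omega$, an $(a_{p+1},1/(4p))$-good string is halving.

We prove the following claim, with an absolute constant $C_1$. Suppose that $R=a_i/a_{i+1}>1$, that $0<\gamma\le1/(C_1p)$, and that $S$ is $(a_i,\gamma^2)$-good. Then

$$n=\lceil2\gamma^{-1}\log(1+R)\rceil$$

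repetitions of the block $(S,\gamma/a_i,S)$ form an $(a_{i+1},C_1\gamma)$-good string.

The claim implies the theorem. We choose the values of $\gamma$ backwards from $i=p$, depending only on $p$, and skip the indices with $R=1$. Each application multiplies one plus the number of gains by at most $2n$.

To prove the claim, put $\omega=a_i$, $\omega'=a_{i+1}$, $\psi=\psi_\omega$ and $\lambda=\gamma/\omega$. Call an eigenvalue *large* if it is at least $\omega$. All the others are at most $\omega'$. Since $\lambda^2\langle\psi\rangle\le p\gamma^2\le1$, expanding the matrix of one block bounds it by

$$Q+15\lambda^2\psi\otimes\psi,\qquad Q=\psi^2e^{-2\lambda a}.$$

We have $Q\le1$ everywhere, and $Q\le\psi e^{-2\gamma}$ at large eigenvalues. As $e^{-\gamma n}\le R^{-2}$, it follows that $Q^n\le\psi_{\omega'}$.

Expand the $n$-th power as in (14). A link of size $k$ has weight

$$15\lambda^2\langle\psi^2Q^{k-1}\rangle\le u_k+\bar u,\qquad u_k=15p\gamma^2e^{-2\gamma(k-1)},\qquad\bar u=15p\gamma^2R^{-2}.$$

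Let $G_k$ be the total weight of the chains of size $k$, computed with these upper bounds, and let $G_0=1$. For $C_1$ large enough,

$$\sum_{k=1}^n(e^{\gamma k}u_k+\bar u)\le Cp\gamma\le\tfrac12,$$

so $\sum_{k=0}^nG_k\le2$. Let $1\le k\le n$. The terms of $G_k$ that contain a factor $\bar u$ add up to at most $4\bar u$. The others add up to at most $2e^{-\gamma k}\max_j(e^{\gamma j}u_j)$. Hence

$$G_k\le Cp\gamma^2(e^{-\gamma k}+R^{-2}).$$

Apart from $Q^n$, the entry of the $n$-th power at a pair of eigenvalues $b,b'$ is at most the corresponding entry of $15\lambda^2\psi\otimes\psi$, multiplied by

$$H=\sum_{j+k+j'=n-1}Q(b)^jG_kQ(b')^{j'} .$$

Let $\nu$ be the number of large eigenvalues among $b,b'$. If $\nu=0$, then $H\le2n$. If $\nu=1$, then $H\le C/\gamma$. If $\nu=2$, then

$$H\le\sum_{s=0}^{n-1}(s+1)e^{-2\gamma s}G_{n-1-s}\le ne^{-2\gamma(n-1)}+CpR^{-2}\le C\gamma^{-1}R^{-2}.$$

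In every case $H\le C\gamma^{-1}R^{2-2\nu}$. Finally,

$$\psi(b)\psi(b')=R^{2\nu}\psi_{\omega'}(b)\psi_{\omega'}(b'),\qquad\lambda^2=\gamma^2R^{-2}\omega'^{-2}.$$

The powers of $R$ cancel, and the claim follows. ∎

### Proof of Corollary 2.1

Let $\theta^*=0$. In this proof the constants may depend on $L$ and on the string. By Taylor's formula, the gradient estimator in (2) equals $\Delta_n\Delta_n^TA\theta+O(|\theta|^2+c_n^2)$.

The perturbations are bounded and the period is finite. For small $r$ and $c_0$, the estimate at the end of the $k$-th period, before resetting, is therefore

$$\Phi_k\theta_{kN}+O(|\theta_{kN}|^2+4^{-k}),$$

where $\Phi_k$ is the product of the matrices in (1) over that period. It is independent of $\theta_{kN}$. By the assumption on $D$, resetting does not increase $|\cdot|_A$.

Put $x_k=(\mathrm E|\theta_{kN}|_A^2)^{1/2}$. For small $r$,

$$x_{k+1}\le(2^{-1/2}+Cr)x_k+C4^{-k}\le\tfrac34x_k+C4^{-k}.$$

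Hence $x_k=O((3/4)^k)$. Within the period, $|\theta_n|\le C(|\theta_{kN}|+4^{-k})$. Since $\log(4/3)>1/4$, Markov's inequality and the Borel–Cantelli lemma complete the proof. ∎

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 72(2):1–38, 2025.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] L. Bai, Y. Zeng, and B. Zhou. Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917.

[4] L. Bai and B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035.

[5] A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556.

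[6] A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.*, 33:222–230, 1985.

[7] L. Gerencsér and Zs. Vágó. The mathematics of noise-free SPSA. In *Proceedings of the 40th IEEE Conference on Decision and Control*, 2001.

[8] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[9] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17:527–566, 2017.

[10] S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Processing Letters*, 28:1645–1649, 2021.

[11] R. Pan, H. Ye, and T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. In *International Conference on Learning Representations*, 2022.

[12] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. In *Conference on Learning Theory*, 2021.

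[13] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669.

[14] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Contr.*, 37:332–341, 1992.

[15] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics*, 32:243–255, 1953.

[16] P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. In *Conference on Learning Theory*, 2023.
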